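\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathsf{X}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A sharp threshold for the convergence of the Wang-Landau algorithm
without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the untruncated Wang-Landau algorithm with $d$ strata, deterministic
non-increasing step-sizes and a general Metropolis-Hastings proposal. Mixing is
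measured by the constant $\tau(r)$ in a weak Poincar\'e inequality, with
remainder $e^{-r}$, for the unbiased chain alone. Consider step-sizes of order
$n^{-\alpha}$ with $0<\alpha<1$ ($\alpha>1/2$ for the linearized update). Under
a mild condition on the initial state, we prove that the weights converge almost
surely if $\tau(r)=o(r^{\alpha/(1-\alpha)})$. We also construct a chain with
$\tau(r)=O(r^{\alpha/(1-\alpha)})$ for which they diverge with positive
probability. Both results come from criteria for more general step-sizes, in
which the critical constant is $1-1/d$.
\end{abstract}

\section{Introduction}

The Wang-Landau algorithm~\cite{WL} estimates the probabilities
$\theta_\star(1),\dots,\theta_\star(d)$ that a target measure $\pi$ gives to the
elements of a partition, called strata. It runs a Metropolis chain in which the
$i$-th stratum is penalized by a weight $\theta_n(i)$. At time $n$, the weight of
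the occupied stratum is multiplied by about $1+\gamma_n$. The chain is thus
driven out of the regions where it lingers, and one expects $\theta_n$ to
converge to $\theta_\star$.

\subsection{Free energy biasing and slowly mixing dynamics}

The method is meant for chains which mix slowly, yet its convergence theory
relies on strong mixing assumptions. The obstacle is stability. When some weights
become very small, the biased chain may mix arbitrarily badly, and the usual
averaging arguments no longer show that these weights recover.

One remedy is to confine the weights to a compact set, as in Liang, Liu and
Carroll~\cite{LLC}, or to a growing family of compact sets, as in~\cite{AMP}. For
the unmodified algorithm with deterministic step-sizes, almost sure convergence
was proved by Fort, Jourdain, Kuhn, Leli\`evre and
Stoltz~\cite[Theorem~3.3]{FJKLS}, whose work is our starting point. They assume
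that the target density is bounded above and below, and that the proposal density
is symmetric and bounded below on the whole space. Later work on related
algorithms~\cite{FJLS} dispenses with the lower bound on the target. It keeps the
lower bound on the proposal, and points out that proposals without full support
escape its argument. The rates of Dai and Liu~\cite{DL} assume ergodicity which is
uniform in both the state and the weights. Random step-size schedules, which we do
not consider, are studied in~\cite{AL,JR}.

These uniform assumptions exclude local moves on unbounded spaces. For
heavy-tailed targets, such moves do not even give a spectral gap. Adaptive
samplers with subgeometric kernels are treated in~\cite{AF}, but for kernels
sharing one invariant measure and a drift condition.

\subsection{Aims and main results}

We determine how slowly the underlying chain may mix before the algorithm can
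fail. Our only mixing assumption concerns the \emph{unbiased} chain. It is a weak
Poincar\'e inequality~\cite{RW,ALPW},
\[
 \Var_\pi(F)\le \tau(r)\,\Dir(F)+e^{-r}\|F\|_\infty^2,\qquad r\ge0,
\]
where $\Dir$ is the Dirichlet form. Every irreducible reversible chain satisfies
it for some function~$\tau$, and a spectral gap corresponds to a bounded $\tau$.
Set $\Gamma_n=\gamma_1+\dots+\gamma_n$. We prove the following dichotomy.
\begin{itemize}
\item If $\gamma_n\tau(b\Gamma_n)\to0$ for some $b>1-1/d$, then
$\theta_n\to\theta_\star$ almost surely (Theorem~\ref{th:main}). This requires a
mild condition on the initial state, the logarithmic condition~\eqref{eq:log}
and, for the linearized update, $\sum\gamma_n^2<\infty$.
\item For every $b\in(0,1-1/d)$, the weights can diverge although
$\gamma_n\tau(b\Gamma_n)$ is bounded (Theorem~\ref{th:counter}). This holds for
all non-increasing step-sizes with $n\gamma_n\to\infty$ and $\gamma_n\log^4n\to0$.
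\end{itemize}
The first statement contains~\cite[Theorem~3.3]{FJKLS}. The second one shows that
the threshold is sharp in the worst case over chains, and that irreducibility and
the Robbins-Monro conditions do not suffice. A variant of the first statement,
valid for almost every initial weight, covers polynomial mixing rates with
step-sizes of order $1/n$ (Theorem~\ref{th:ae}).

The proof follows the joint density of the position and of the log-weights with
respect to an explicit infinite measure. The Metropolis step preserves this
measure. The update of the weights multiplies the density by at most about
$e^{(1-1/d)\gamma_n}$, which explains the critical constant. A single inequality,
valid for all weights (Lemma~\ref{lem:coerc}), then gives both stability and
convergence.

Some of the ideas have precedents. The joint law of position and bias has been
used for metadynamics in~\cite{BLP,JLZ}. Bounding a Feynman-Kac semigroup through
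a Dirichlet form is a classical device, see~\cite{KOV}, and~\cite{CG} for weak
Poincar\'e inequalities. A log-sum-exp function appears in~\cite{DL}, with the
opposite sign in the exponent to ours. That adaptation can destabilize an ergodic
chain is known for other samplers~\cite{LRR,Craiu}.

Section~\ref{sec:algo} defines the algorithm, Section~\ref{sec:results} states and
discusses the results, and Section~\ref{sec:proofs} contains the proofs.

\section{Description of the algorithm}\label{sec:algo}

\subsection{Notation}

Let $\pi$ be a probability measure on a Polish space $\X$, and let
$\X_1,\dots,\X_d$ be a measurable partition with $d\ge2$. Write $I(x)=i$ for
$x\in\X_i$, and $\theta_\star(i)=\pi(\X_i)$. Let $\Theta$ be the set of
probability vectors on $\{1,\dots,d\}$ with positive entries. For
$\theta\in\Theta$, let $\pi_\theta$ be the probability measure proportional to
$\pi(dx)/\theta(I(x))$.

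Let $Q$ be any proposal kernel and let $\varrho(x,y)\in[0,\infty)$ be its Hastings
ratio for $\pi$, as defined in~\cite{Tierney}. When densities exist, this is the
familiar $\pi(y)q(y,x)/(\pi(x)q(x,y))$. The kernel $P_\theta$ draws $y$ from
$Q(x,\cdot)$ and accepts it with probability
\begin{equation}\label{eq:acc}
 1\wedge\Big(\varrho(x,y)\frac{\theta(I(x))}{\theta(I(y))}\Big).
\end{equation}
It is reversible with respect to $\pi_\theta$. For uniform $\theta$ we obtain the
unbiased kernel $P$, with Dirichlet form
\[
 \Dir(F)=\frac12\int (F(x)-F(y))^2\,\pi(dx)P(x,dy).
\]

\subsection{The standard and the linearized updates}

Start from $X_0$ and a deterministic $\theta_0\in\Theta$. At time $n\ge1$, draw
$X_n$ from $P_{\theta_{n-1}}(X_{n-1},\cdot)$. Then update the weights by the
\emph{standard} rule
\[
 \theta_n(i)=\theta_{n-1}(i)\,
 \frac{1+\gamma_n\un_{\X_i}(X_n)}{1+\gamma_n\theta_{n-1}(I(X_n))},
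\]
or by the \emph{linearized} rule analyzed in~\cite{FJKLS},
\[
 \theta_n(i)=\theta_{n-1}(i)
 \big(1+\gamma_n\un_{\X_i}(X_n)-\gamma_n\theta_{n-1}(I(X_n))\big).
\]
The same rule is used throughout a run. Unless we say otherwise, our statements
apply to both.

\section{Convergence and divergence of the algorithm}\label{sec:results}

\subsection{Assumptions on the dynamics and on the step-sizes}

\begin{description}
\item[A1] $\theta_\star(i)>0$ for all $i$.
\item[A2] There is a non-decreasing $\tau:[0,\infty)\to[1,\infty)$ such that, for
all $r\ge0$ and all bounded measurable $F$,
\[
 \Var_\pi(F)\le\tau(r)\Dir(F)+e^{-r}\|F\|_\infty^2 .
\]
\item[A3] The deterministic sequence $\gamma_n\in(0,1)$ is non-increasing and
tends to $0$, and $\Gamma_n=\sum_{k\le n}\gamma_k$ tends to $\infty$.
\item[A4] Either the law of $X_0$ is absolutely continuous with respect to $\pi$,
or $X_0$ is a point $x$ such that the restriction of $P(x,\cdot)$ to
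$\X\setminus\{x\}$ is non-zero and absolutely continuous with respect to $\pi$.
\end{description}
We write $\pi_\star=\pi_{\theta_\star}$ for the measure which gives mass $1/d$ to
each stratum.

Assumption A2 holds for some $\tau$ whenever $P$ is $\pi$-irreducible. Indeed, with
$\bar P=(\mathrm{Id}+P)/2$, the spectral theorem gives
$\Var_\pi(F)\le n\Dir(F)+\Var_\pi(\bar P^nF)$. The last term tends to $0$ uniformly
over $\|F\|_\infty\le1$, because $\bar P^n(x,\cdot)\to\pi$ in total variation for
$\pi$-almost every $x$. Quantitative weak Poincar\'e inequalities for random walk
Metropolis chains with heavy-tailed targets can be found in~\cite{ALPW}.

\subsection{Convergence of the weights and law of large numbers}

\begin{theo}\label{th:main}
Assume A1--A4 and
\begin{align}
 &\gamma_n\,\tau(b\Gamma_n)\to0 &&\text{for some } b>1-1/d,\label{eq:main}\\
 &(\gamma_n+1/n)\,\tau(B\log n)\log n\to0 &&\text{for every } B>0.\label{eq:log}
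\end{align}
For the linearized update, assume also $\sum\gamma_n^2<\infty$. Then, for every
$\theta_0\in\Theta$, $\theta_n\to\theta_\star$ almost surely. Moreover, for every
bounded measurable $\varphi$, almost surely,
\[
 \frac1n\sum_{k=1}^n\varphi(X_k)\to\pi_\star(\varphi),\qquad
 \frac dn\sum_{k=1}^n\theta_n(I(X_k))\varphi(X_k)\to\pi(\varphi).
\]
\end{theo}

Condition~\eqref{eq:log} is automatic when $\gamma_n=O(n^{-\alpha})$ for some
$\alpha>0$ and $\log\tau(r)=o(r)$. When $\tau$ is bounded, the two conditions
reduce to $\gamma_n\log n\to0$. This covers the setting of~\cite{FJKLS}. There
$P(x,\cdot)\ge\rho\pi$ for some $\rho>0$, so that one can take $\tau=1/\rho$.
Moreover every point satisfies A4, and $n\gamma_n^2$ is bounded.

For slower chains,~\eqref{eq:log} may fail. It can be dropped if~\eqref{eq:main}
is strengthened and a null set of initial weights is excluded.

\begin{theo}\label{th:ae}
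Assume A1--A4 and
\begin{equation}\label{eq:ae}
 (\gamma_n+1/n)\,\Gamma_n\,\tau(b\Gamma_n)\to0\qquad\text{for some }b>1-1/d .
\end{equation}
Then, for Lebesgue-almost every $\theta_0\in\Theta$, $\theta_n\to\theta_\star$
almost surely.
\end{theo}

Since $\gamma_n\le\Gamma_n/n$, condition~\eqref{eq:ae} holds for any given $\tau$
as soon as $\Gamma_n$ diverges slowly enough.

\subsection{Divergence beyond the threshold}

\begin{theo}\label{th:counter}
Let $d\ge2$ and $0<b<1-1/d$. Let the step-sizes satisfy A3,
$\gamma_n\log^4n\to0$ and
\[
 (1-1/d-b)\liminf_{n}n\gamma_n>1 .
\]
There exist a countable space $\X$, a positive $\pi$, a symmetric irreducible $Q$
and a partition into $d$ strata such that A1 and A2 hold with
$\sup_n\gamma_n\tau(b\Gamma_n)<\infty$ and, for every initial condition,
\[
 \PP\Big(\liminf_n\min_i\theta_n(i)=0\Big)>0 .
\]
If $d\ge3$, this holds with $\lim$ in place of $\liminf$.
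\end{theo}

For $d\ge3$ the weights then leave every compact subset of $\Theta$ for good, so
that even the recurrence property of~\cite[Theorem~3.2]{FJKLS} is lost.

\subsection{Usual step-size schedules}

Below, ``convergence holds'' means that $\theta_n\to\theta_\star$ almost surely
whenever A1--A4 hold with the stated $\tau$. ``Convergence can fail'' means that
the divergence of Theorem~\ref{th:counter} occurs for some chain with the
stated~$\tau$.

\begin{coro}\label{cor}
Let $d\ge2$ and $\gamma_\star>0$, and assume A3.
\begin{enumerate}
\item[(a)] Let $\gamma_n\sim\gamma_\star n^{-\alpha}$ with $0<\alpha<1$, and
$\alpha>1/2$ for the linearized update. Convergence holds for every $\theta_0$ if
$\tau(r)=o(r^{\alpha/(1-\alpha)})$. It can fail with
$\tau(r)=O(r^{\alpha/(1-\alpha)})$.
\item[(b)] Let $\gamma_n\sim\gamma_\star(\log n)/n$ and $\tau(r)=O(e^{\sqrt r})$.
Convergence holds for every $\theta_0$ if $\gamma_\star<2d/(d-1)$. It can fail if
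$\gamma_\star>2d/(d-1)$.
\item[(c)] Let $\gamma_n\sim\gamma_\star/n$ and $\tau(r)=O(e^{r/\nu})$ with
$\nu>0$. Convergence holds for almost every $\theta_0$ if
$\nu>(1-1/d)\gamma_\star$. It can fail if $\nu<(1-1/d)\gamma_\star-1$.
\end{enumerate}
\end{coro}

As an example without a spectral gap, take $\pi(x)\propto e^{-|x|^s}$ on
$\mathbb Z$ with $0<s<1$, and the simple random walk proposal. Then
$\tau(r)=O(r^{2(1-s)/s})$, see Section~\ref{sec:cor}. So the convergence statement
in~(a) applies to every partition as soon as $\alpha>2(1-s)/(2-s)$.

The schedule $\gamma_n\sim d/n$ is that of the $1/t$ algorithm~\cite{BP}, and it
minimizes the asymptotic variance in~\cite{FJKLS}. By~(c), for each $d\ge3$ it
fails for some irreducible chain.

We do not settle the range
$(1-1/d)\gamma_\star-1\le\nu\le(1-1/d)\gamma_\star$ in~(c). Nor do we extend the
central limit theorem of~\cite{FJKLS}, or its result on the law of $X_n$.

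\section{Proofs}\label{sec:proofs}

We set $a=1-1/d$. Constants $c,C>0$ may change from line to line. They never
depend on time indices.

\subsection{Preliminary results}

\subsubsection{Logarithmic coordinates}

Let $\V=\{v\in\mathbb R^d:\sum_iv(i)=0\}$, with its Euclidean norm and Lebesgue
measure. We identify $\theta\in\Theta$ with the unique $v\in\V$ such that
$\theta(i)\propto\theta_\star(i)e^{v(i)}$, and write $P_v$ and $v_n$ accordingly.
The goal is to prove that $v_n\to0$. Let $e_i$ be the orthogonal projection on $\V$
of the $i$-th basis vector, so that $e_i(i)=a$ and $|e_i|\le1$. Both updates read
\[
 v_n=U_n(X_n,v_{n-1}),\qquad U_n(x,v)=v+h_n(i,v)\,e_i\quad\text{with }i=I(x).
\]
Here $h_n=\log(1+\gamma_n)$ for the standard rule, and
$h_n=\log\big(1+\gamma_n/(1-\gamma_n\theta(i))\big)$ for the linearized one.
Uniformly in $(i,v)$,
\[
 0\le h_n=\gamma_n+O(\gamma_n^2),\qquad |\nabla h_n|=O(\gamma_n^2),\qquad
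 \nabla h_n\cdot e_i\ge0 .
\]
The map $U_n(x,\cdot)$ is an increasing bijection of each line parallel to $e_i$.
It is thus a diffeomorphism of $\V$, with Jacobian $1+\nabla h_n\cdot e_i\ge1$. We
put $\bar\gamma_n=\sup h_n$ and $\bar\Gamma_n=\sum_{k\le n}\bar\gamma_k$, so that
$\bar\Gamma_n\sim\Gamma_n$.

\emph{It suffices to prove Theorems~\ref{th:main} and~\ref{th:ae} when $X_0$ has
law $\pi_\star$.} Almost sure statements then extend to all absolutely continuous
initial laws. Now let $X_0=x$ be as in A4. While the chain stays at~$x$, the
acceptance probabilities~\eqref{eq:acc} do not decrease, so it leaves $x$ almost
surely. Condition on the time $k$ at which it does so, and on $I(X_k)$. Then $X_k$
has an absolutely continuous law, and $v_k$ is the image of $v_0$ by a fixed
diffeomorphism, which preserves null sets. Finally the shifted step-sizes
$(\gamma_{k+n})_n$ satisfy the same assumptions, by monotonicity.

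\subsubsection{The reference measure}

Define
\[
 \mu_v(dx)=e^{-v(I(x))}\pi_\star(dx),\qquad m(dx,dv)=\mu_v(dx)\,dv,\qquad
 S(v)=\sum_ie^{v(i)}\ge d .
\]
The kernel $P_v$ is $\mu_v$-reversible. The Metropolis step therefore turns a
density $f$ with respect to $m$ into $\Pc f(x,v)=\int P_v(x,dy)f(y,v)$. The update
of the weights is the map $\T_n(x,v)=(x,U_n(x,v))$. In what follows,
$\eta\in(0,1]$ and $p=1+\eta$.

\begin{lemma}\label{lem:transport}
The image by $\T_n$ of a finite measure $f\,dm$ has a density $\tilde f$ with
$\tilde f\circ\T_n\le e^{a\bar\gamma_n}f$. For every measurable $w\ge0$,
\[
 \int\tilde f^p\,w\,dm\le e^{\eta\bar\gamma_n}\int f^p\,(w\circ\T_n)\,dm .
\]
\end{lemma}

\begin{proof}
For $x\in\X_i$, the change of variables formula reads
\[
 \tilde f(\T_n(x,v))\,e^{-v(i)-ah_n}\,(1+\nabla h_n\cdot e_i)=f(x,v)\,e^{-v(i)} .
\]
This gives the first claim. The second one follows from
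$\int\tilde f^pw\,dm=\int\big((\tilde f^\eta w)\circ\T_n\big)f\,dm$.
\end{proof}

\subsubsection{Two inequalities valid for all weights}

Our Lyapunov function is $\Psi(v)=\log(S(v)/d)$. It has bounded first and second
derivatives and is positive except at $v=0$. Since $\max_iv(i)\ge|v|/d$,
\begin{equation}\label{eq:psi}
 |v|/d-\log d\le\max_iv(i)-\log d\le\Psi(v)\le|v| .
\end{equation}
Set
\[
 D(x,v)=\nabla\Psi(v)\cdot e_{I(x)}=\frac{e^{v(I(x))}}{S(v)}-\frac1d,\qquad
 \delta(v)=\frac1{d+1}\sum_i\Big(\frac{e^{v(i)}}{S(v)}-\frac1d\Big)^2 .
\]
Then $0\le\delta\le1/d$, and $\delta$ is bounded away from $0$ outside any
neighborhood of $0$.

We call a measurable $G:\X\times\V\to[-1,1]$ \emph{admissible} if it is Lipschitz
in $v$, uniformly in $x$, and if there is a constant $C$ such that, for all $v$ and
all bounded $F$,
\begin{equation}\label{eq:adm}
 \int G(\cdot,v)F^2\,d\mu_v\le C\,\frac{\Var_{\pi_\star}(F)}{S(v)} .
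\end{equation}

\begin{lemma}\label{lem:coerc}
The function $D+\delta$ is admissible, with $C=2$ in~\eqref{eq:adm}.
\end{lemma}

\begin{proof}
Only~\eqref{eq:adm} needs a proof. Fix $v$, and put
$\sigma^2=\Var_{\pi_\star}(F)$, $t=1/(d+1)$ and $y=d\,D(\cdot,v)$. Then
$\pi_\star(y)=0$, $0\le1+y\le d$, and $Y:=\pi_\star(y^2)$ satisfies
$tY=d\,\delta(v)\le1$. Writing $F=F(1-ty)+tFy$, we get
\[
 |\pi_\star(F)|\le A+t\sqrt Y\sigma,\qquad A=|\pi_\star(F(1-ty))| .
\]
Since $e^{v(I(x))}=S(1+y(x))/d$, the Cauchy-Schwarz inequality gives
\[
 A^2\le\mu_v(F^2)\,\frac Sd\,\pi_\star\big((1+y)(1-ty)^2\big).
\]
The last integral is at most $1-2tY+dt^2Y=1-t^2Y-tY\le(1-t^2Y)(1-tY)$. By
Cauchy-Schwarz again,
\[
 \pi_\star(F)^2\le\frac{A^2}{1-t^2Y}+\sigma^2
 \le S\Big(\frac1d-\delta\Big)\mu_v(F^2)+\sigma^2 .
\]
To conclude, note that
$\int(D+1/d)F^2\,d\mu_v=\pi_\star(F^2)/S=(\pi_\star(F)^2+\sigma^2)/S$.
\end{proof}

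The next lemma bounds the right-hand side of~\eqref{eq:adm} by the dissipation in
one Metropolis step. It combines the densities before and after the step, which
avoids any aperiodicity assumption.

\begin{lemma}\label{lem:diss}
Let $f\ge0$ be bounded on $\X$, let $v\in\V$ and $r\ge0$, and put
$F=(f^p+(P_vf)^p)^{1/2}$. Then
\begin{equation}\label{eq:diss}
 \frac{\Var_{\pi_\star}(F)}{S(v)}\le
 C\tau(r)\int\big(f^p-(P_vf)^p\big)\,d\mu_v+Ce^{-r}\|f\|_\infty^p .
\end{equation}
Consequently, if $G$ is admissible and $0\le\lambda\le c/\tau(r)$,
\begin{equation}\label{eq:onestep}
 \int(1+\lambda G)(P_vf)^p\,d\mu_v\le\int(1-\lambda G)f^p\,d\mu_v
 +C\lambda e^{-r}\|f\|_\infty^p .
\end{equation}
The constants may depend on $\eta$ and $G$, but not on $f$, $v$, $r$ or $\lambda$.
\end{lemma}

\begin{proof}
For $s,t\ge0$ we have
\[
 s^p-t^p-pt^{\eta}(s-t)\ge\eta\,(s^{p/2}-t^{p/2})^2 .
\]
Indeed, for $t=1$ this is the arithmetic-geometric mean inequality
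$(2-p)s^p+2(p-1)s^{p/2}\ge ps$, and the general case follows by homogeneity.

Take $s=f(y)$ and $t=P_vf(x)$, and integrate against the symmetric measure
$J(dx,dy)=\mu_v(dx)P_v(x,dy)$. The linear term vanishes. With $g=f^{p/2}$ and
$g'=(P_vf)^{p/2}$, we obtain
\begin{align*}
 \int\big(f^p-(P_vf)^p\big)d\mu_v
 &\ge\frac\eta2\int\big[(g(y)-g'(x))^2+(g'(y)-g(x))^2\big]\,dJ\\
 &\ge\frac\eta2\int(F(y)-F(x))^2\,dJ,
\end{align*}
by the triangle inequality in $\mathbb R^2$. For $x\in\X_i$ and $y\in\X_j$ with
$x\ne y$, formula~\eqref{eq:acc} gives
\[
 J(dx,dy)=\frac{\pi(dx)Q(x,dy)}{d}
 \min\Big(\frac{e^{-v(i)}}{\theta_\star(i)},
 \frac{\varrho(x,y)e^{-v(j)}}{\theta_\star(j)}\Big)
 \ge\frac{\pi(dx)P(x,dy)}{d\,S(v)} .
\]
The dissipation is therefore at least $\eta\,\Dir(F)/(dS(v))$.
Now~\eqref{eq:diss} follows from A2, since $\Var_{\pi_\star}\le C\Var_\pi$,
$\|F\|_\infty^2\le2\|f\|_\infty^p$ and $S\ge d$. Finally, the difference between
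the two integrals in~\eqref{eq:onestep} is $\lambda\int GF^2d\mu_v$ minus the
dissipation. So~\eqref{eq:onestep} follows from~\eqref{eq:adm}
and~\eqref{eq:diss}.
\end{proof}

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:ae}}

Let $X_0$ have law $\pi_\star$, and let $\xi$ be independent of the algorithm and
uniform on the unit ball of~$\V$. Let $Z'_n=(X'_n,v'_n)$ be a second copy of the
algorithm, started from $(X_0,v_0+\xi)$. Both copies use the same independent
uniform variables to generate proposals and to accept them. Let $\F_n$ be generated
by $X_0$, $\xi$ and these variables up to time $n$. By Lemma~\ref{lem:transport},
\begin{equation}\label{eq:crude}
 \text{the law of $Z'_n$ has an $m$-density at most }Ce^{a\bar\Gamma_n},
 \qquad |v'_n|\le C+\bar\Gamma_n .
\end{equation}

\subsubsection{A deviation bound on a time window}

\begin{lemma}\label{lem:dev}
Let $G$ be admissible and let $\eps,\eta\in(0,1]$. There are $c,C>0$ with the
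following property. Let $n<N$ satisfy $\gamma_n\le c$ and $\Gamma_N-\Gamma_n\le2$.
Let $E\in\F_n$ and $M,R\ge1$ be such that $|v'_n|\le R$ on $E$, and
$\PP(E,Z'_n\in\cdot)\le M\,m$. Let $\kappa_{n+1}\ge\dots\ge\kappa_N\ge0$ have sum
at most $1$. If $\Lambda\ge1$ and $r\ge0$ satisfy
$\Lambda\tau(r)\kappa_{n+1}\le c$, then
\[
 \PP\Big(E,\ \sum_{k=n+1}^N\kappa_kG(X'_k,v'_{k-1})\ge\eps\Big)
 \le C\,(Me^{2R})^\eta\,\big(1+R^dMe^{4\Lambda-r}\big)\,e^{-\eps\Lambda/2}.
\]
\end{lemma}

\begin{proof}
Put $\lambda_k=\Lambda\kappa_k\le c\le1/2$, and define
\[
 W_n=\un_E,\qquad W_k=W_{k-1}
 \Big(\frac{1+\lambda_kG(X'_k,v'_{k-1})}{1-\lambda_kG(X'_{k-1},v'_{k-1})}
 \Big)^{1/p}.
\]
Let $\phi_k$ be the $m$-density of $\PE[W_k;Z'_k\in\cdot]$, and let
$g_k=(1-\lambda_kG)^{-1/p}\phi_{k-1}$. Then $\phi_k\,dm$ is the image by $\T_k$ of
$(1+\lambda_kG)^{1/p}\,\Pc g_k\,dm$. All these functions vanish for $|v|>R+C$, and
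$\|g_k\|_\infty^p\le CM^pe^{3\Lambda}$ by Lemma~\ref{lem:transport}. We
apply~\eqref{eq:onestep} to $g_k(\cdot,v)$, integrate over $|v|\le R+C$ and use
Lemma~\ref{lem:transport}:
\[
 \int\phi_k^p\,dm\le e^{\bar\gamma_k}\Big(\int\phi_{k-1}^p\,dm
 +C\lambda_kR^dM^pe^{3\Lambda-r}\Big).
\]
Since $\int\phi_n^p\,dm\le M^\eta$, this gives
$\int\phi_N^p\,dm\le CM^\eta(1+R^dMe^{4\Lambda-r})$. The set $\{|v|\le R+C\}$ has
$m$-measure at most $Ce^{2R}$. By H\"older's inequality,
\[
 \PE[W_N]\le C(Me^{2R})^\eta\big(1+R^dMe^{4\Lambda-r}\big).
\]
On the other hand, the Lipschitz property of $G$ and a summation by parts give
\[
 \Big|\sum_k\kappa_k\big(G(X'_k,v'_{k-1})-G(X'_{k-1},v'_{k-1})\big)\Big|
 \le C\gamma_n+2\kappa_{n+1}.
\]
Moreover $\sum_k\lambda_k^2\le c\Lambda$. On the event in the statement we thus
have $p\log W_N\ge\Lambda(2\eps-Cc)$, which is at least $\eps\Lambda$ for small
$c$. Markov's inequality concludes the proof.
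\end{proof}

\subsubsection{A polynomial bound on the density}

The bound~\eqref{eq:crude} suffices for Theorem~\ref{th:ae}. For
Theorem~\ref{th:main} we need to know that the exponential growth which it allows
is in fact dissipated. In this subsection we work under the assumptions of
Theorem~\ref{th:main}.

Let $\zeta=\inf\{n:X'_n\ne X_n\}$ and
$\Phi_n=U_n(X_n,\cdot)\circ\dots\circ U_1(X_1,\cdot)$. The random diffeomorphism
$\Phi_n$ is independent of $\xi$ and has Jacobian at least $1$. Its Lipschitz
constant is $1$ for the standard update, and at most $\exp(C\sum\gamma_k^2)$ for
the linearized one. We have $v_n=\Phi_n(v_0)$, and $v'_n=\Phi_n(v_0+\xi)$ on
$\{n<\zeta\}$. The acceptance probability~\eqref{eq:acc} is Lipschitz in $v$,
uniformly in $(x,y)$. Hence
\begin{equation}\label{eq:couple}
 \PP(\zeta\le n\mid\xi)\le Cn|\xi| .
\end{equation}
Let $f_n$ be the $m$-density of $\PP(n<\zeta,Z'_n\in\cdot)$. The $v$-marginal of
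this measure is dominated by the law of $\Phi_n(v_0+\xi)$. Therefore
\begin{equation}\label{eq:marg}
 \rho_n(v):=\int f_n(\cdot,v)\,d\mu_v\le C,\qquad\int\rho_n\,dv\le1 .
\end{equation}

\begin{lemma}\label{lem:apriori}
For every $A>0$ there is $B\ge1$ such that the events
\[
 E_n=\{n<\zeta,\ f_n(Z'_n)\le n^B,\ |v'_n|\le B\log n\}
\]
satisfy $\PP(\{n<\zeta\}\setminus E_n)=O(n^{-A})$.
\end{lemma}

\begin{proof}
Let $\delta_0=\inf_{|v|\ge1}\delta(v)\in(0,1/d]$, $K=2\eta/\delta_0$ and
$w=e^{K\Psi}$. Since $b>a$, we can choose $\eta$ so small that $pa+K<b$.
By~\eqref{eq:psi} and~\eqref{eq:crude},
\begin{equation}\label{eq:rem}
 \sup_k\ e^{-b\Gamma_k}\|f_k\|_\infty^p\int_{|v|\le C+\bar\Gamma_k}w\,dv<\infty .
\end{equation}
Set
\[
 G_0=D+\delta_0\in[-1,1],\qquad\lambda_k=K\gamma_{k+1}/2,\qquad
 N_k=\int(1-\lambda_kG_0)f_k^p\,w\,dm .
\]
Each $N_k$ is finite by~\eqref{eq:crude}. We compare $N_{k+1}$ with $N_k$ for
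large $k$.

\emph{The Metropolis step.} For $|v|\ge1$ we have $G_0\le D+\delta$. For $|v|<1$ we
have $G_0\le D+\delta+1$, $\mu_v\le e\,\pi_\star$ and $S\le de$. So
Lemma~\ref{lem:coerc} gives
\[
 \int G_0F^2\,d\mu_v\le C\,\frac{\Var_{\pi_\star}(F)}{S(v)}
 +C\,\un_{|v|<1}\,\pi_\star(F)^2 .
\]
Take $F=(f_k^p+(\Pc f_k)^p)^{1/2}(\cdot,v)$. For $|v|<1$, Jensen's inequality with
exponent $p/2\le1$ and~\eqref{eq:marg} give
$\pi_\star(F)^2\le C\rho_k(v)^p\le C\rho_k(v)$. Now use~\eqref{eq:diss} with
$r=b\Gamma_k$, noting that $\lambda_k\tau(b\Gamma_k)\to0$ by~\eqref{eq:main}. After
integration against $w\,dv$ over $|v|\le C+\bar\Gamma_k$, the
bounds~\eqref{eq:marg} and~\eqref{eq:rem} yield
\begin{equation}\label{eq:half}
 \int(1+\lambda_kG_0)(\Pc f_k)^p\,w\,dm\le N_k+C\lambda_k .
\end{equation}

\emph{The update of the weights.} Write $\gamma=\gamma_{k+1}$, so that
$K\gamma D=2\lambda_kG_0-2\eta\gamma$. Uniformly in $(x,v)$,
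\begin{align*}
 \eta\bar\gamma_{k+1}+\log\frac{[(1-\lambda_{k+1}G_0)w]\circ\T_{k+1}}{w}
 &\le\eta\gamma-\lambda_{k+1}G_0+K\gamma D+O(\gamma^2)\\
 &\le\lambda_kG_0+(\lambda_k-\lambda_{k+1})-\eta\gamma+O(\gamma^2).
\end{align*}
For large $k$ this is at most $\log(1+\lambda_kG_0)+\lambda_k-\lambda_{k+1}$. The
measure $f_{k+1}\,dm$ is dominated by the image of $\Pc f_k\,dm$ by $\T_{k+1}$.
Lemma~\ref{lem:transport} and~\eqref{eq:half} thus give
\[
 N_{k+1}\le e^{\lambda_k-\lambda_{k+1}}(N_k+C\lambda_k).
\]
The exponents telescope, so that $\int f_n^pw\,dm\le C(1+\Gamma_n)\le Cn$.

\emph{Conclusion.} Since $w\ge1$, we obtain
$\PP(n<\zeta,f_n(Z'_n)>n^B)\le Cn^{1-B\eta}$. Next,
$w^{-1/(2\eta)}\le e^{-d\Psi}$ and $\mu_v(\X)\le\exp((d-1)\max_iv(i))$. Hence
$\int w^{-1/(2\eta)}dm<\infty$ by~\eqref{eq:psi}. H\"older's inequality then gives
$\int f_nw^{1/(2p)}dm\le Cn$. By~\eqref{eq:psi} again,
$\PE[e^{c|v'_n|};n<\zeta]\le Cn$, and so
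$\PP(n<\zeta,|v'_n|>B\log n)\le Cn^{1-cB}$. It remains to take $B$ large.
\end{proof}

\subsubsection{Averaging over blocks}

\begin{prop}\label{prop:blocks}
Let $G$ be admissible. Let $1\le n_1<n_2<\cdots$ be deterministic, with
$\Gamma_{n_{j+1}}-\Gamma_{n_j}\le2$. On each block $J_j=(n_j,n_{j+1}]$, let the
deterministic numbers $\kappa_k\in[0,\gamma_{n_j}+1/n_j]$ be non-increasing, with
sum at most $1$.
\begin{enumerate}
\item[(i)] Under the assumptions of Theorem~\ref{th:main}, if $n_{j+1}\le2n_j$ for
all $j$, then almost surely
\[
 \limsup_j\sum_{k\in J_j}\kappa_kG(X_k,v_{k-1})\le0 .
\]
\item[(ii)] Under the assumptions of Theorem~\ref{th:ae}, if
$\sum_je^{-s\Gamma_{n_j}}<\infty$ for all $s>0$, then the same holds for
$(X'_k,v'_{k-1})$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\eps\in(0,1]$, take $j$ large and write $n=n_j$, $N=n_{j+1}$. Let $H$ and $H'$
be the events that the sum over $J_j$ is at least $\eps$, for the first and for the
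second copy. By the Borel-Cantelli lemma, it suffices to bound the relevant
probability by a summable sequence.

(i) Take $B$ and $E_n$ from Lemma~\ref{lem:apriori} with $A=3d$. Apply
Lemma~\ref{lem:dev} on $E_n$ with
\[
 \eta=1,\quad M=n^B,\quad R=B\log n,\quad\Lambda=\frac{6(B+d)}{\eps}\log n,\quad
 r=4\Lambda+(B+1)\log n .
\]
This is allowed by~\eqref{eq:log}. We get $\PP(H',n<\zeta)\le Cn^{-3d}$. The event
$H$ is independent of $\xi$, and coincides with $H'$ on $\{N<\zeta\}$. Condition on
$\{|\xi|\le n^{-3}\}$, which has probability $n^{-3(d-1)}$. By~\eqref{eq:couple},
\[
 \PP(H)\le n^{3(d-1)}\,\PP(H',n<\zeta)+CNn^{-3}\le Cn^{-2}.
\]

(ii) We may assume $b\le1$. Put $s=(b-a)/5$, and apply Lemma~\ref{lem:dev} on the
whole probability space, with $M$ and $R$ given by~\eqref{eq:crude} and
\[
 \eta=\eps s/12,\qquad\Lambda=s\Gamma_n,\qquad r=b\Gamma_n .
\]
This is allowed by~\eqref{eq:ae}. Here $R^dMe^{4\Lambda-r}\to0$ and
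$Me^{2R}\le Ce^{3\Gamma_n}$. Thus $\PP(H')\le Ce^{-\eps s\Gamma_n/4}$.
\end{proof}

\subsubsection{Convergence of the weights}

We treat both theorems together. For Theorem~\ref{th:ae} we work with the second
copy, and drop the primes. Convergence of that copy suffices, by Fubini's theorem
and because $v_0$ is arbitrary.

Fix $\eps\in(0,1/2)$ and let $G=D+\delta$. As cut points $n_j$, take the times at
which $\lfloor\Gamma_n/\eps\rfloor$ increases. For Theorem~\ref{th:main}, add the
powers of $2$. Discard the finitely many cut points with $\gamma_{n_j}>\eps$, so
that $\Gamma_{n_{j+1}}-\Gamma_{n_j}\le2\eps$. Put
$\ell_j=1\wedge(n_j\gamma_{n_j})$ for Theorem~\ref{th:main}, and $\ell_j=1$ for
Theorem~\ref{th:ae}. Proposition~\ref{prop:blocks} applies with
$\kappa_k=\gamma_k/\ell_j$. Almost surely, for large $j$,
\[
 \sum_{k\in J_j}\gamma_kG(X_k,v_{k-1})\le\eps^2\ell_j .
\]
Consider the blocks contained in an interval $(n,N]$. At most
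$2+(\Gamma_N-\Gamma_n)/\eps$ of them start at a cut point of the first kind. The
others start at a power of $2$, and then
$\ell_j\le2(\Gamma_{n_j}-\Gamma_{n_j/2})$. The corresponding intervals
$(n_j/2,n_j]$ are disjoint, and all but the first lie in $(n,N]$. Hence
\[
 \sum_j\ell_j\le3+(2+1/\eps)(\Gamma_N-\Gamma_n).
\]
The at most two incomplete blocks contribute at most $4\eps$ to
$\sum\gamma_kG(X_k,v_{k-1})$. Moreover
\[
 \Psi(v_k)\le\Psi(v_{k-1})+\gamma_k\big(G(X_k,v_{k-1})-\delta(v_{k-1})\big)
 +C\gamma_k^2 .
\]
Therefore, almost surely, for all large $n$ and all $N\ge n$,
\begin{equation}\label{eq:descent}
 \Psi(v_N)\le\Psi(v_n)+6\eps+\sum_{k=n+1}^N\gamma_k\big(3\eps-\delta(v_{k-1})\big).
\end{equation}
Given $\psi>0$, choose $\eps<\psi$ with
$4\eps\le\inf\{\delta(v):\Psi(v)\ge\psi\}$. Since $\Gamma_n\to\infty$ and
$\Psi\ge0$, inequality~\eqref{eq:descent} shows that $\Psi(v_n)<\psi$ infinitely
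often. Each later excursion above $\psi$ starts below $\psi+o(1)$, and
by~\eqref{eq:descent} it stays below $7\psi+o(1)$. As $\psi$ is arbitrary,
$\Psi(v_n)\to0$, that is, $v_n\to0$. This proves Theorem~\ref{th:ae} and the first
assertion of Theorem~\ref{th:main}.

\subsubsection{The law of large numbers}

We may assume $|\varphi|\le1/2$ and $\pi_\star(\varphi)=0$. For $\eps\in(0,1/2)$,
let $G=(D+1/d)(\varphi-\eps)$. With $\sigma^2=\Var_{\pi_\star}(F)$,
\[
 S(v)\int GF^2\,d\mu_v=\pi_\star\big((\varphi-\eps)F^2\big)
 \le|\pi_\star(F)|\sigma+\sigma^2-\eps\,\pi_\star(F)^2\le(1+1/\eps)\sigma^2 .
\]
So $G$ is admissible. Apply Proposition~\ref{prop:blocks}(i) with
\[
 n_1=1,\qquad n_{j+1}-n_j=\Big\lceil\frac{\eps}{\gamma_{n_j}+1/n_j}\Big\rceil,
 \qquad\kappa_k=\frac{\eps}{n_{j+1}-n_j}.
\]
Since $D(X_k,v_{k-1})\to0$, the averages of $\varphi(X_k)$ over the blocks have
upper limit at most $\eps$. As $n_{j+1}-n_j\le\eps n_j+1$, it follows that
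$\limsup_n\frac1n\sum_{k\le n}\varphi(X_k)\le2\eps$. Letting $\eps\to0$ and
changing $\varphi$ into $-\varphi$ gives the first limit in Theorem~\ref{th:main}.
The second one follows by applying it to each $\varphi\un_{\X_i}$ and using
$\theta_n\to\theta_\star$. \qed

\subsection{Proof of Theorem~\ref{th:counter}}

The state space is a sequence of corridors, assigned cyclically to the strata. The
chain drifts down each corridor in an almost deterministic time. At the end it can
either fall to a root or climb into the next corridor, which is much less likely
under $\pi$. The unbiased chain falls to the root. The Wang-Landau chain has by then
penalized its stratum enough to climb.

\subsubsection{Construction}

Let $a_q=(1-q^{1-d})/(1-q^{-d})$, which tends to $a$ as $q\downarrow1$. By
assumption, we can fix $\beta>b$, $0<c_0<\liminf n\gamma_n$, $\sigma>0$ and $q>1$
such that
\begin{equation}\label{eq:param}
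 q\,(\beta+\sigma+1/c_0)<a_q .
\end{equation}
Define
\begin{gather*}
 \Delta_k=q^k-q^{k-1},\qquad t_k=\min\{n:\Gamma_n\ge q^k\},\qquad
 T_k=t_k-t_{k-1},\\
 L_k=\lceil\sigma\Delta_k\rceil,\qquad\eps_k=2L_k/T_k .
\end{gather*}
We have $\Gamma_{t_k}=q^k+o(1)$ and $t_k\ge q^k$. By monotonicity of the step-sizes,
and since $\gamma_n\log^4n\to0$,
\begin{equation}\label{eq:epsk}
 \sigma\gamma_{t_k}\le\eps_k\le3\sigma\gamma_{t_{k-1}}\ \text{ for large }k,
 \qquad k^4\eps_k\to0 .
\end{equation}
As $\Gamma_n/n$ is non-increasing, $t_k/t_{k-1}\ge q+o(1)$, so $T_k$ is of the order
of $t_k$. As $n\gamma_n\ge c_0$ eventually,
$\log(t_{k+1}/t_k)\le\Delta_{k+1}/c_0+o(1)$. Thus
\begin{equation}\label{eq:ratio}
 \log(\eps_k/\eps_{k+1})\le\Delta_{k+1}/c_0+O(1).
\end{equation}

The space $\X$ consists of a root $o\in\X_1$ and of the corridors
$\{(k,i):0\le i\le L_k\}$, for $k\ge k_0$. Corridor $k$ lies in the stratum with
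index $k$ modulo $d$. Up to normalization,
\[
 \pi(o)=1,\qquad\pi(k,i)=e^{-\beta q^k}2^{\,i-L_k}\quad(1\le i\le L_k),\qquad
 \pi(k,0)=k^{-2}\eps_k\,\pi(k,1).
\]
The symmetric proposal has the following non-zero off-diagonal entries:
\[
 \begin{array}{ll}
 1/4&\text{between $(k,0)$ and $(k,1)$},\\
 \eps_k&\text{between $(k,i)$ and $(k,i+1)$, for $1\le i<L_k$},\\
 \eps_k&\text{between $(k,L_k)$ and $o$},\\
 k^{-2}&\text{between $(k,L_k)$ and $(k+1,0)$}.
 \end{array}
\]
We take $k_0$ so large that these entries sum to at most $1/2$ in each row, and put
the remaining mass on the diagonal. We also require that the inequalities
in~\eqref{eq:epsk}, $k^4\eps_k\le1$ and $L_k\ge2$ hold for all $k\ge k_0\ge2$.

\subsubsection{The weak Poincar\'e inequality}

We use a standard discrete Hardy inequality. If positive numbers $w_0,\dots,w_L$
satisfy $w_{i+1}\ge zw_i$ with $z>1$, then
\begin{equation}\label{eq:hardy}
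 \sum_{i=0}^Lw_i(F_i-F_{L+1})^2\le(1-z^{-1/2})^{-2}\sum_{i=0}^Lw_i(F_{i+1}-F_i)^2 .
\end{equation}
It follows from Young's convolution inequality, because
\[
 \sqrt{w_i}\,|F_i-F_{L+1}|\le\sum_{j=i}^Lz^{(i-j)/2}\sqrt{w_j}\,|F_{j+1}-F_j| .
\]
Apply it with $z=2$ to each corridor $k\le K$, viewing $o$ as the site $(k,L_k+1)$.
Under $P$, the edge from $(k,i)$ to $(k,i+1)$ has conductance at least
$\eps_k\pi(k,i)$, and $\eps_k\ge\sigma\gamma_{t_K}$. Therefore
\[
 \Var_\pi(F)\le\sum_x\pi(x)(F(x)-F(o))^2
 \le\frac{12}{\sigma\gamma_{t_K}}\Dir(F)+Ce^{-\beta q^{K+1}}\|F\|_\infty^2 .
\]
So A2 holds; let $\tau$ be the smallest function for which it does. For large $K$
and $t_K\le n<t_{K+1}$, we have $Ce^{-\beta q^{K+1}}\le e^{-b\Gamma_n}$. Hence
$\tau(b\Gamma_n)\le C/\gamma_{t_K}\le C/\gamma_n$.

\subsubsection{Escape to infinity}

It is enough to consider a deterministic initial condition. Whatever the weights,
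holding and moving along any edge have positive probability. Also $T_j\ge L_j+1$,
and $(j,0)$ is at distance $2$ from $o$ for $j>k_0$. We can therefore fix
$k_1>k_0$ such that, for every $k_2>k_1$, the following event has positive
probability. For $k_1\le j\le k_2$ the chain is at $(j,0)$ at time $s_j:=t_{j-1}$,
and for $k_1\le j<k_2$ it stays in corridor $j$ during $[s_j,s_{j+1})$. We
condition on this event, with $k_2$ large.

For $k\ge k_2$, stage $k$ starts at time $s_k$ from $(k,0)$. We call it
\emph{successful} if the following happen in turn.
\begin{enumerate}
\item The first move is to $(k,1)$, and it occurs within time $T_k/k$.
\item The chain reaches $(k,L_k)$ without returning to $(k,0)$, in a time which
differs from $T_k$ by at most $T_k/k$.
\item The next move is to $(k+1,0)$, and it occurs within time $T_k/k$. The time of
this move is $s_{k+1}$.
\end{enumerate}
We show that, given a past in which the stages $k_2,\dots,k-1$ were successful,
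stage $k$ fails with probability $O(k^{-2})$. Recall that $L_k$ and $T_k$ grow at
least exponentially.

\emph{Step 1.} From $(k,0)$ the chain moves forward with probability $1/4$, and
backward with probability at most $(k-1)^{-2}$. This step fails with probability
$O(k^{-2})+O(k/T_k)$.

\emph{Step 2.} Inside a corridor the weights play no role. From $(k,i)$ with
$1\le i<L_k$, the chain moves forward with probability $\eps_k$. It moves backward
with probability $\eps_k/2$ if $i\ge2$, and $\eps_k/(4k^2)$ if $i=1$. Couple it with
the walk in which this last move is suppressed. That walk spends a mean time at most
$2/\eps_k$ at $(k,1)$, so the coupling fails with probability $O(k^{-2})$. Its
passage times from $i$ to $i+1$ are independent, with means $2(1-2^{-i})/\eps_k$.
Their second moments are $O(\eps_k^{-2})$, by comparison with the same biased walk
on $\mathbb Z$. The crossing time thus has mean $T_k(1+O(1/L_k))$ and variance
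$O(T_k^2/L_k)$. By Chebyshev's inequality, this step fails with probability
$O(k^{-2})+O(k^2/L_k)$.

\emph{Step 3.} Up to a term independent of $i$, $\log\theta_n(i)$ equals
\[
 u_n(i)=\log\theta_0(i)+\sum_{l\le n}h_l(i,v_{l-1})\un_{\X_i}(X_l),
\]
where indices of strata are read modulo $d$. The earlier successes imply
$|s_j-t_{j-1}|\le3t_{j-1}/k_2$ for $k_1\le j\le k$. After Steps~1 and~2, the arrival
time $n_\ast$ at $(k,L_k)$ satisfies $|n_\ast-t_k|\le3t_k/k_2$. Moreover
$|\Gamma_n-\Gamma_t|\le\Gamma_t|n-t|/t$, because $\Gamma_n/n$ is non-increasing, and
$h_l\sim\gamma_l$ uniformly. So the stay in corridor $j<k$ adds
$\Delta_j+q^j(O(1/k_2)+o(1))$ to $u(j)$, where $o(1)$ refers to $j\to\infty$. The
same holds for the stay in corridor $k$ up to time $n_\ast$. Put
\[
 A_j=\sum_{l\ge0}\Delta_{j-ld}=\frac{\Delta_j}{1-q^{-d}} .
\]
Summing the geometric series of errors, we find a deterministic $\omega$, tending to
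$0$ as $k_2\to\infty$, such that
\begin{equation}\label{eq:levels}
 |u_{n_\ast}(k)-A_k|\le\omega q^k,\qquad
 |u_{s_k}(j)-A_j|\le\omega q^k\quad(k-d<j<k).
\end{equation}
The values $u(j)$ with $k-d<j<k$ do not change while the chain is in corridor $k$,
and $u(k)$ increases. From time $n_\ast$ until the next move, we therefore have
\begin{equation}\label{eq:gap}
 \log\frac{\theta_n(k)}{\theta_n(k+1)}\ge A_k-A_{k+1-d}-2\omega q^k
 =a_q\Delta_k-2\omega q^k .
\end{equation}
On the other hand, by~\eqref{eq:ratio} and the definition of $\pi$,
\[
 \log\frac{k^4\eps_k\,\pi(k,L_k)}{\pi(k+1,0)}
 \le q(\beta+\sigma+1/c_0)\Delta_k+O(\log k).
\]
By~\eqref{eq:param}, this bound is smaller than the right-hand side
of~\eqref{eq:gap} if $k_2$ is large. The move to $(k+1,0)$ is then accepted with
probability at least $k^4\eps_k$, so it has probability at least $k^2\eps_k$ at each
iteration. The other moves have total probability at most $2\eps_k$, and the mean
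waiting time is at most $1/\eps_k=T_k/(2L_k)$. This step fails with probability
$O(k^{-2})+O(k/L_k)$.

\medskip
For $k_2$ large, all the stages are thus successful with positive probability. On
this event,~\eqref{eq:gap} shows that $\liminf_n\min_i\theta_n(i)=0$. If $d\ge3$,
then by~\eqref{eq:levels}, throughout stage~$k$,
\[
 \log\frac{\theta_n(k-1)}{\theta_n(k-2)}\ge A_{k-1}-A_{k-2}-2\omega q^k .
\]
For $k_2$ large this tends to infinity with $k$, so that
$\min_i\theta_n(i)\to0$. \qed

\subsection{Proof of Corollary~\ref{cor} and of the example}\label{sec:cor}

In the three cases, $\Gamma_n$ is equivalent to
$\gamma_\star n^{1-\alpha}/(1-\alpha)$, to $\frac12\gamma_\star\log^2n$ and to
$\gamma_\star\log n$, respectively.

In (a), $\tau(\Gamma_n)=o(n^\alpha)$. In (b),
$\tau(b\Gamma_n)\le n^{\sqrt{b\gamma_\star/2}+o(1)}$, and we choose $b>a$ with
$b\gamma_\star<2$. In both cases $\log\tau(r)=o(r)$, so that Theorem~\ref{th:main}
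applies. In (c), $\tau(b\Gamma_n)\le n^{b\gamma_\star/\nu+o(1)}$, and
Theorem~\ref{th:ae} applies with $a<b<\nu/\gamma_\star$.

For the negative statements we use Theorem~\ref{th:counter}. We take any
$b\in(0,a)$ in~(a), $2/\gamma_\star<b<a$ in~(b), and
$\nu/\gamma_\star<b<a-1/\gamma_\star$ in~(c). The chain obtained satisfies
$\tau(r)\le C/\gamma_n$ for $b\Gamma_{n-1}\le r\le b\Gamma_n$, which gives the stated
growth of $\tau$.

In the example on $\mathbb Z$, apply~\eqref{eq:hardy} on each side of the origin, to
the sites with $1\le|x|\le R$, with $z=\exp(sR^{s-1})$. The resulting constant is
$O(R^{2(1-s)})$. For $R=C(1+r)^{1/s}$, the remaining sites have mass at most
$e^{-r}/4$. Hence $\tau(r)=O(r^{2(1-s)/s})$. \qed

\end{document}
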